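# Profile-Based Bandit with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the profile-based bandit of Lamprier, Gisselbrecht and Gallinari (2018), the mean rewards of $K$ actions are linear in hidden $d$-dimensional profiles, which the agent sees only through noisy samples. Their algorithm stores $Kd+d^2$ numbers. We ask how much of the profiles an agent has to remember. For long horizons, we determine the minimax regret up to logarithmic factors, for every memory size above $\tilde O(d)$ bits and all sample delivery probabilities. If each action delivers a sample with probability $p$, the reward noise is $R$ and the memory has $b$ bits, this regret is
$$\tilde\Theta\Big(\sqrt{T\,\min\{R^2K,\ R^2d+(1+K/b)/p\}}\Big).$$
If samples come from the played action instead, $\tilde O(d)$ bits, about the size of one sample, are as good as unlimited memory. The upper bound is attained by a new algorithm, *SampSieve*, which stores no profile estimate and no covariance matrix, and needs no spectral assumption.

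**Keywords:** Stochastic Linear Bandits, Unknown Profiles, Memory Constraints, Minimax Regret

## 1. Introduction

In a multi-armed bandit problem, an agent repeatedly chooses one of $K$ actions and observes a noisy reward. When mean rewards are linear in known $d$-dimensional descriptions of the actions, the regret over $T$ steps drops from order $\sqrt{KT}$ to about $\sqrt{dT}$.

Lamprier et al. (2018) introduced a variant in which these descriptions, called profiles, are hidden. The agent only receives random vectors centered on them. Their application is the choice of accounts to follow on a social network, where both $K$ and $d$ are naturally very large. Their algorithm, `SampLinUCB`, keeps a running mean for every action and a $d\times d$ matrix.

The need for this storage comes from the model. A known feature vector can be looked up again. A hidden profile is available only as an average of samples, each of which is lost unless the agent records it. We therefore ask: *does an agent have to remember the profiles in order to benefit from them, and what is the best regret with $b$ bits of memory?* To our knowledge, this question has not been studied.

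We make three contributions:

- We build confidence intervals for mean rewards from $\tilde O(d)$ stored numbers. Each sample is read once and discarded. An action under examination occupies only logarithmically many scalars.
- We use them in an algorithm whose regret is optimal up to logarithmic factors, for long horizons and every $b\ge Cd\log^4T$. The result covers action-dependent delivery probabilities, with or without samples from the played action.
- We prove the matching lower bound for all policies. It shows that two delivery mechanisms that are equivalent with unlimited memory can differ in regret by a factor of about $\sqrt{K/d}$ with small memory.

Section 2 reviews related work. Section 3 gives the model, the algorithm and the bounds, and Section 4 compares the delivery mechanisms. The paper is theoretical and reports no experiments.

## 2. Background: Linear Bandits and Limited Memory

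**Unknown profiles.** Lamprier et al. (2018) consider three delivery cases: all actions deliver a sample, each delivers with probability $p$, or only the played action delivers. For constant noise levels, they state regret bounds $\tilde O(d\sqrt T)$, $\tilde O(d\sqrt{T/p})$ and $\tilde O(d\sqrt{KT})$, and no lower bound. Kim et al. (2023) and Guo et al. (2023) study noisy features that are renewed at each step, so that no fixed profile can be accumulated. Treating estimated profiles as misspecified features, as in Lattimore et al. (2020), requires storing them and multiplies their error by $\sqrt d$.

**Small-memory algorithms.** Without features, a constant number of words gives nearly optimal regret (Liau et al., 2018). With exactly observed features, sketching compresses the covariance matrix. The regret then depends on the discarded spectrum and can be linear (Kuzborskij et al., 2019), unless the sketch is allowed to grow, possibly to full size (Wen et al., 2026).

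**Lower bounds.** Shamir (2014) proved that a learner keeping $b$ bits of each loss vector over $K$ experts has regret $\Omega(\sqrt{KT/b})$. Braverman et al. (2016) and Dagan and Shamir (2018) extended the underlying testing bound. Our lower bound uses Shamir's hide-and-seek instance, his information contraction argument and his grouping of steps into batches. We add the treatment of rare deliveries together with a second, adaptive source of information, the feedback of the plays.

**Borrowed tools.** Our algorithm eliminates actions in phases (Auer and Ortner, 2010), and re-examines them against stored benchmarks as in Liau et al. (2018). Measuring uncertainty by fitting random targets is the idea of randomized priors (Osband et al., 2018) and is related to leverage score sketches (Spielman and Srivastava, 2011). Repeated halving by uniform sampling is in the spirit of Cohen et al. (2015), and we analyze it by Occam's razor (Blumer et al., 1987). Our regression step is a stochastic primal-dual iteration, related to those of Sutton et al. (2009) and Chambolle and Pock (2011).

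## 3. Profile-Based Bandit with Bounded Memory

Let $2\le d\le K$. Action $i$ has an unknown sample distribution on the unit ball of $\mathbb R^d$, with mean $\mu_i$. Its rewards have a fixed $R$-sub-Gaussian distribution with mean $\nu_i=\mu_i^\top\beta$, where $\|\beta\|\le1$. The unit bounds are a normalization, and we assume $R\ge1$.

At step $t$, each action $i$ delivers an *external* sample with a known probability $p_i$, where $0\le p_1\le\dots\le p_K\le1$. The agent then plays an action $i_t$ and receives a reward. Under *self-delivery*, it also receives a sample of $i_t$. All draws are independent, across actions as well as across steps. The cases of Lamprier et al. (2018) are:

- **Case 1:** all $p_i=1$, without self-delivery.
- **Case 2:** all $p_i=p$, without self-delivery.
- **Case 3:** all $p_i=0$, with self-delivery. We hand the sample over with the reward, whereas they do so at the next step.

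**Definition 1** *A policy has $b$ bits of memory if the only information it carries from one step to the next is a state in $\{0,1\}^b$. Its decisions and state updates may depend arbitrarily on this state, on $t$, on the observations already made in the current step, and on random coins. We write $\mathcal R_T(b)$ for the infimum over such policies of the supremum over instances of $\mathbb E\sum_{t\le T}(\nu^\star-\nu_{i_t})$, where $\nu^\star=\max_i\nu_i$.*

Let $\gamma=1$ under self-delivery and $\gamma=R^2$ otherwise. With $1/0=\infty$, define
$$h=\max_{1\le k\le K}\ \min\Big\{\gamma k,\ \frac{1+k/b}{p_k}\Big\},\qquad \kappa=R^2d+h. \tag{1}$$
The minimum compares two ways of searching the $k$ least active actions: playing them, or listening to about $b$ of them at a time. We will show that $\mathcal R_T(b)=\tilde\Theta(\sqrt{\kappa T})$.

Throughout, $T\ge R^2K$ and $\Lambda=\lceil C_0\log T\rceil$, where $C_0$ is a large absolute constant, chosen last. The notation $\tilde O$ hides absolute constants and fixed powers of $\Lambda$.

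### 3.1. Confidence Intervals

Fix an integer $n\ge4$ and put $\varepsilon=n^{-1/2}$. To *measure* an action is to average $\lceil R^2n\rceil$ fresh rewards from it. We want to measure only $m\ge d$ actions, forming a set $\mathcal C$, and to estimate many others to accuracy about $\varepsilon$ from $n$ samples each.

Least squares would require the profiles of $\mathcal C$, which take $md\ge d^2$ numbers. We replace it by a recursion that reads the samples as they arrive. Let
$$N=n+25m,\qquad \eta=\frac1{\varepsilon N}.$$
Let $X_0,\dots,X_{N-1}$ be $m\times d$ matrices, each containing one fresh sample of each action of $\mathcal C$. Given labels $y\in\mathbb R^m$, start from $\theta_0=0\in\mathbb R^d$ and $u_0=0\in\mathbb R^m$, and iterate
$$s_t=y-X_t\theta_t,\qquad \theta_{t+1}=\theta_t+\eta X_t^\top(u_t+4\varepsilon s_t),\qquad u_{t+1}=u_t+\eta s_t. \tag{2}$$
The output $\frac1N\sum_{t<N}\theta_t$ equals $Ay$, for a matrix $A$ that depends only on the $X_t$.

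Neither $A$ nor $X_t$ is stored. When row $j$ of $X_t$ arrives, we compute the $j$-th entry of $s_t$, add that row's contribution to an accumulator for $\theta_{t+1}$, and update the $j$-th entry of $u$. Rows may arrive in any order, and $O(d+m)$ numbers suffice.

To find out where the output can be trusted, we solve artificial problems with known answers alongside the real one. Let $J=5\Lambda$. A **fit** on $\mathcal C$ proceeds as follows.

1. Measure the actions of $\mathcal C$, obtaining $y^{(0)}$.
2. Draw independent uniform vectors $g_a\in\{\pm1\}^d$ and $\zeta_a\in\{\pm1\}^m$ for $a=1,\dots,J$.
3. Read $n$ fresh samples of each action of $\mathcal C$. With $\hat X$ the matrix of their averages, compute $y^{(a)}=\hat Xg_a+\varepsilon\zeta_a$ by accumulating inner products.
4. Run (2) on all $J+1$ label vectors with the same matrices $X_t$. Return the *filter*
$$\varphi=(\hat\beta,v_1,\dots,v_J),\qquad \hat\beta=Ay^{(0)},\qquad v_a=Ay^{(a)}-g_a.$$

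To **test** action $i$ with $\varphi$, read $n$ fresh samples of $i$, with average $\bar x_i$, and accumulate the scalars $\bar x_i^\top\hat\beta$ and $\bar x_i^\top v_a$. The first is an estimate of $\nu_i$. The others bound its error.

**Proposition 1** *For every action $i$, with probability at least $1-5e^{-\Lambda}$ over the fit and the test,*
$$|\bar x_i^\top\hat\beta-\nu_i|\le 6\sqrt\Lambda\,\max_a|\bar x_i^\top v_a|+2\sqrt\Lambda\,\varepsilon .$$

**Proof** See Appendix A.1. ∎

This uses only the linearity of (2). The particular form of the recursion is what makes the intervals short.

**Proposition 2** *There is an absolute constant $C_1\ge1$ such that, for every $a$,*
$$\frac1m\sum_{i\in\mathcal C}\mathbb E\,(\bar x_i^\top v_a)^2\le C_1\varepsilon^2 .$$

**Proof** See Appendix A.2. ∎

The bound involves neither the dimension nor the conditioning of the profiles. It is obtained with $O(n+m)$ samples per action of $\mathcal C$.

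### 3.2. SampSieve

The algorithm works through levels $\ell=1,\dots,\ell^\star$, where $\ell^\star=\max\{1,\lceil\log_4(T/\kappa)\rceil\}$. Measurements, fits and tests at level $\ell$ use $n=4^\ell$. Set
$$m=12800\,d\Lambda^2,\qquad C_2=\sqrt{2560\,C_1},\qquad \tau_\ell=C_2\sqrt\Lambda\,2^{-\ell},\qquad \alpha_\ell=7C_2\Lambda\,2^{-\ell}.$$
A filter of level $\ell$ *accepts* action $i$ if $\max_a|\bar x_i^\top v_a|\le\tau_\ell$, and then returns the estimate $\bar x_i^\top\hat\beta$.

**Obtaining samples.** Call action $i$ *quiet* if $\gamma i\le h$, and *active* otherwise. There are at most $h/\gamma$ quiet actions. By (1), every active action satisfies
$$\frac1{p_i}\le\frac{h}{1+i/b}. \tag{3}$$
To read samples of active actions, the agent waits for them while playing a stored action called the *leader*. Under self-delivery, it reads samples of a quiet action by playing it. Without self-delivery, quiet actions are called *unobservable* and are always measured. All other actions are *observable*. Observations not requested by the current task are discarded.

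**Sweeps.** The agent cannot store the set of surviving actions. It stores a list of filters for each level and a benchmark $z_l$ for each completed level $l$. In a *sweep for level $\ell$*, every action goes through levels $l=1,\dots,\ell$ in order, with fresh data:

1. If unobservable, it is measured.
2. If observable, it is tested with the filters of level $l$ until one accepts it. If none does, it is measured when $l<\ell$, and declared *unresolved* when $l=\ell$.
3. If $l<\ell$ and its estimate is below $z_l-2\alpha_l$, it leaves this sweep.

Quiet actions are handled one at a time. Active actions are handled in consecutive blocks of $B=\lfloor b/(C_3\Lambda^2)\rfloor$, for a large absolute constant $C_3$. Within a block, all tests with a given filter run simultaneously. The data of a block are erased when it is finished.

**Algorithm 1:** `SampSieve`

> Choose any leader. For $\ell=1,\dots,\ell^\star$:
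>
> 1. Run a sweep for level $\ell$, and let $F$ be its set of unresolved actions. Keep only $|F|$, a uniform subset $\mathcal C\subseteq F$ of size $\min\{m,|F|\}$, and the largest level-$\ell$ estimate with its action.
> 2. If $|F|>m$, fit a filter on $\mathcal C$, append it to level $\ell$, and return to 1. If the level already has $8\Lambda$ filters, *abandon* the loop over levels instead.
> 3. If $|F|\le m$, measure the actions of $F$. Let $z_\ell$ be the largest level-$\ell$ estimate from this sweep and these measurements. Its action becomes the leader, and the level is complete.
>
> Play the leader for all remaining steps.

The set $\mathcal C$ is maintained by reservoir sampling (Vitter, 1985). After each update, every stored real number is rounded to the nearest multiple of $2^{-\Lambda}$ in $[-2^\Lambda,2^\Lambda]$. For the analysis, we let the algorithm finish even if this takes more than $T$ steps, which can only increase its regret.

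Let $\Phi_\ell$ be the expected number of unresolved actions in a fresh sweep for level $\ell$, given the stored filters and benchmarks.

**Proposition 3** *If $b\ge Cd\log^4T$ for a large absolute constant $C$, then `SampSieve` uses at most $b$ bits. With probability at least $1-1/T$:*

- *(a) every estimate returned at any level $\ell$ has error at most $\alpha_\ell$;*
- *(b) the algorithm does not abandon;*
- *(c) every completed level has $\Phi_\ell\le3m$.*

**Proof** See Appendix A.3. ∎

Each sample read costs $O(d\log T)$ arithmetic operations, amortized, and no matrix is inverted.

### 3.3. Regret

**Proposition 4 (Upper bound)** *If $T\ge R^2K$ and $b\ge Cd\log^4T$, the expected regret of `SampSieve` on every instance is*
$$\tilde O\big(\sqrt{\kappa T}+d\kappa\big).$$

**Proof** See Appendix A.4. ∎

**Proposition 5 (Lower bound)** *There is an absolute constant $c_0>0$ such that, for all $1\le b\le\infty$ and $T\ge R^2K\log^2(2K)$,*
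$$\mathcal R_T(b)\ge c_0\sqrt{\kappa T}.$$
*This holds even for policies with free access to a persistent random string.*

**Proof** See Appendix A.5. ∎

Together they give the main result.

**Proposition 6 (Minimax regret)** *Let $T\ge R^2K\max\{2d^2,\log^2(2K)\}$ and $b\ge Cd\log^4T$. For all delivery probabilities, with or without self-delivery,*
$$\mathcal R_T(b)=\tilde\Theta\big(\sqrt{\kappa T}\big).$$
*In the three cases, $\kappa$ has the following order.*

| Delivery | Order of $\kappa$ |
|---|---|
| Case 1 | $R^2d+K/b$ |
| Case 2 | $\min\{R^2K,\ R^2d+(1+K/b)/p\}$ |
| Case 3 | $R^2d+K$ |

**Proof** Since $\kappa\le2R^2K$, the condition on $T$ gives $d\kappa\le\sqrt{\kappa T}$, so Propositions 4 and 5 match. When all $p_i$ are equal, the maximum in (1) is attained at $k=K$. ∎

## 4. Comparison of the Delivery Cases

The statements in this section hold up to logarithmic factors, for the horizons of Proposition 6.

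**Less than one bit per action can suffice.** In Cases 1 and 2, the regret of unlimited memory is attained with
$$b\approx d+\frac{K}{1+R^2dp}$$
bits. The second term is necessary whenever the samples help at all, that is, when $R^2d+1/p\ll R^2K$. For example, in Case 1 with $R=1$ and $K=d^2$, about $d$ bits give regret $\sqrt{dT}$. On the same problem, `SampLinUCB` stores $d^3$ numbers for a stated bound of $d\sqrt T$.

**Rare deliveries and small memory compound.** The two handicaps multiply, through the term $K/(bp)$. If $b\le1/(R^2p)$, Proposition 5 gives regret $\Omega(R\sqrt{KT})$, which is the rate of a policy that ignores the samples.

**Self-delivery replaces memory.** Case 3 and Case 2 with $p=1/K$ both provide one sample per step on average. With unlimited memory, both have regret $\sqrt{(R^2d+K)T}$. Case 3 keeps this rate with about $d$ bits, however large $K$ is. With that memory and $R^2=K/d$, the regret in Case 2 is larger by a factor $\sqrt{K/d}$. The reason is that most external samples concern actions the agent has no room to track.

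## 5. Conclusion

An agent can use hidden profiles optimally without storing an estimate of any of them. Its minimax regret is governed by the index (1), which combines the dimension, the delivery probabilities and the memory size. Our upper bound does not cover memories below $Cd\log^4T$ bits, and it need not be tight when $T<d^2\kappa$. We have not optimized constants or logarithmic factors.

## Appendix A. Proofs

The algorithm assigns each observation it uses to a single task before looking at its value. We may therefore draw in advance an independent batch of data for every potential task, indexed by its type, sweep, level, filter and action. Union bounds range over these potential tasks, whether or not they are executed.

### A.1. Proof of Proposition 1

Write $\bar x=\bar x_i$, and put
$$\lambda=A^\top\bar x,\qquad w=(\hat X^\top\lambda-\bar x,\ \varepsilon\lambda)\in\mathbb R^{d+m}.$$
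Then $\bar x^\top v_a=w^\top(g_a,\zeta_a)$, and the sign vectors $(g_a,\zeta_a)$ are independent of $w$. Given $w$, this sum has second moment $\|w\|^2$ and fourth moment at most $3\|w\|^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|w\|/2$ with probability at least $3/16$. Hence, except with probability $(13/16)^{J}\le e^{-\Lambda}$,
$$\|w\|\le2\max_a|\bar x^\top v_a|.$$

Next,
$$\bar x^\top\hat\beta-\nu_i=\lambda^\top(y^{(0)}-\hat X\beta)+(\hat X^\top\lambda-\bar x)^\top\beta+(\bar x-\mu_i)^\top\beta .$$
The vector $y^{(0)}-\hat X\beta$ is independent of $\lambda$. Its entries are independent, centered and $\sqrt2\,\varepsilon$-sub-Gaussian. So the first term is at most $2\sqrt\Lambda\,\varepsilon\|\lambda\|\le2\sqrt\Lambda\|w\|$ in absolute value, except with probability $2e^{-\Lambda}$. The second is at most $\|w\|$. By Hoeffding's inequality, the third is at most $\sqrt{2\Lambda}\,\varepsilon$, except with probability $2e^{-\Lambda}$.

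The error is thus at most $3\sqrt\Lambda\|w\|+2\sqrt\Lambda\,\varepsilon$, which gives the claim. ∎

### A.2. Proof of Proposition 2

Let $M=\mathbb EX_t$ be the matrix of profiles of $\mathcal C$. The operator norms of $M$ and $X_t$ are at most $\sqrt m$, and the parameters satisfy
$$\eta\varepsilon=1/N,\qquad \eta\le\varepsilon,\qquad \eta^2m\le\eta\varepsilon m\le1/25.$$
Fix $y\in\mathbb R^m$ and $g\in\mathbb R^d$. Put $\delta_t=\theta_t-g$, $\xi_t=y-X_tg$, $\rho=y-Mg$, and
$$V_t=\|\delta_t\|^2+\|u_t\|^2-2\eta\,u_t^\top M\delta_t .$$
Since $\eta\|M\|\le1/5$,
$$\tfrac45(\|\delta_t\|^2+\|u_t\|^2)\le V_t\le\tfrac65(\|\delta_t\|^2+\|u_t\|^2). \tag{4}$$

**Lemma 1** *From any state $(\theta_t,u_t)$, with $\mathbb E_t$ the expectation over $X_t$,*
$$\mathbb E_tV_{t+1}+\frac1N\mathbb E_t\|s_t\|^2\le\Big(1+\frac4N\Big)V_t+\frac1N\big(n\|\rho\|^2+17\,\mathbb E_t\|\xi_t\|^2\big).$$

**Proof** Drop the index $t$. Let $D=\eta X^\top(u+4\varepsilon s)$ and $u'=u+\eta s$. Expanding, and using $X\delta=\xi-s$,
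$$V_{t+1}-V_t=2\eta u^\top\xi+8\eta\varepsilon\,\xi^\top s-(8\eta\varepsilon-\eta^2)\|s\|^2-2\eta^2s^\top M\delta+\big(\|D\|^2-2\eta u'^\top MD\big).$$
We bound the five terms in order.

1. $\mathbb E_t\,2\eta u^\top\xi=2\eta u^\top\rho\le(\|u\|^2+n\|\rho\|^2)/N$.
2. $8\eta\varepsilon\,\xi^\top s\le(\|s\|^2+16\|\xi\|^2)/N$.
3. $-(8\eta\varepsilon-\eta^2)\|s\|^2\le-7\|s\|^2/N$.
4. Let $\bar s=\mathbb E_ts=\rho-M\delta$. The fourth term has expectation
$$2\eta^2\bar s^\top(\bar s-\rho)\le\eta^2(3\|\bar s\|^2+\|\rho\|^2)\le(3\,\mathbb E_t\|s\|^2+\mathbb E_t\|\xi\|^2)/N.$$
5. Completing the square, the last term is at most
$$\|D-\eta M^\top u'\|^2=\eta^2\big\|(X-M)^\top u+(4\varepsilon X-\eta M)^\top s\big\|^2\le2\eta^2\|(X-M)^\top u\|^2+50\eta^2\varepsilon^2m\|s\|^2 .$$
The rows of $X-M$ are independent and centered, with mean squared norm at most $1$. So $\mathbb E_t\|(X-M)^\top u\|^2\le\|u\|^2$, and the term has expectation at most $(2\|u\|^2+2\,\mathbb E_t\|s\|^2)/N$.

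The coefficients of $\mathbb E_t\|s\|^2/N$ sum to $1-7+3+2=-1$. Finally, $3\|u\|^2\le4V_t$ by (4). ∎

Now take $g=g_a$ and $y=y^{(a)}$, which are independent of the $X_t$. Then $\rho=(\hat X-M)g+\varepsilon\zeta_a$. Since $\mathbb E\,gg^\top=I$,
$$\mathbb E\|\rho\|^2\le2m/n,\qquad \mathbb E\|\xi_t\|^2\le2m/n+m\le2m .$$
The last term of Lemma 1 thus has expectation at most $36m/N$. Also $V_0=d\le m$. Iterating the lemma gives
$$\mathbb EV_N+\frac1N\sum_{t<N}\mathbb E\|s_t\|^2\le37e^4m. \tag{5}$$

Let $\Sigma$ be the sum of the covariance matrices of the sample distributions of $\mathcal C$. The test samples are independent of $v_a$, so
$$\sum_{i\in\mathcal C}\mathbb E(\bar x_i^\top v_a)^2=\mathbb E\|Mv_a\|^2+\frac1n\mathbb E\,v_a^\top\Sigma v_a. \tag{6}$$

For the first term, $v_a=\frac1N\sum_{t<N}\delta_t$ and $\frac1N\sum_{t<N}s_t=\varepsilon u_N$. Therefore
$$Mv_a=\rho-\varepsilon u_N+\frac1N\sum_{t<N}(s_t-\mathbb E_ts_t).$$
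The summands are martingale differences. By (4), (5) and $N\ge n$, each of the three parts has mean squared norm $O(m/n)$.

For the second term, $\theta_t^\top\Sigma\theta_t=\mathbb E_t\|s_t-\mathbb E_ts_t\|^2\le\mathbb E_t\|s_t\|^2$ and $\mathbb E\,g^\top\Sigma g=\operatorname{tr}\Sigma\le m$. By convexity and (5),
$$\mathbb E\,v_a^\top\Sigma v_a\le\frac2N\sum_{t<N}\mathbb E\|s_t\|^2+2m=O(m).$$
So (6) is $O(m\varepsilon^2)$. ∎

### A.3. Proof of Proposition 3

Since $2\le\kappa\le2T$, we have
$$T/\kappa\le4^{\ell^\star}\le8T/\kappa\le4T. \tag{7}$$
Write "poly" for any quantity bounded by $(T\Lambda)^{C}$, with $C$ absolute and independent of $C_0$. The numbers $K,d,R,n,m,N,J$ and the number of potential tasks are poly. Call an event *negligible* if its probability is at most $\mathrm{poly}\cdot2^{-\Lambda/2}$. We choose $C_0$ so that $\mathrm{poly}\cdot2^{-\Lambda/4}\le1/(128T)$ for each of the finitely many polynomial bounds below.

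**Memory.** A stored number takes at most $4\Lambda$ bits, so a filter takes at most $24d\Lambda^2$ bits. There are $O(\Lambda^2)$ filters. A fit uses $O(J(d+m))$ numbers, and the reservoir uses $m$ indices. With the counters and benchmarks, these amount to $O(d\Lambda^4)$ bits. A block uses $O(BJ)$ numbers, which is at most $b/2$ bits for large $C_3$. The total is at most $b$.

**Lemma 2** *Outside a negligible event concerning a given fit, the $J+1$ outputs of any test with its filter differ by at most $\varepsilon$ from their values in exact arithmetic. Outside a negligible event, the same holds for a given measurement.*

**Proof** Recursion (2) is affine in $(\theta,u)$. Let $G_t$ be its linear part at iteration $t$. Lemma 1 with $y=0$ and $g=0$, together with (4), gives
$$\mathbb E\|G_t\cdots G_{t'}z\|^2\le\tfrac32e^4\|z\|^2$$
for every fixed $z$ and all $t'\le t<N$. Sum this over a basis, and apply Markov's inequality and a union bound. Outside a negligible event, all these products have norm at most $2^{\Lambda/4}$.

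Outside another negligible event, all rewards used are at most $1+R\sqrt{2\Lambda}$ in absolute value. All labels are then poly, and all exact quantities are at most $\mathrm{poly}\cdot2^{\Lambda/4}$.

As long as no value leaves $[-2^\Lambda,2^\Lambda]$, rounding adds an error of at most $\mathrm{poly}\cdot2^{-\Lambda}$ per iteration, including the effect of rounded labels. These errors propagate through the products above, and so total at most $\mathrm{poly}\cdot2^{-3\Lambda/4}$. By induction, no value leaves the range. The final averages and inner products also have error at most $\mathrm{poly}\cdot2^{-3\Lambda/4}\le\varepsilon$. A measurement is a single such average. ∎

**Part (a).** By Proposition 1 and Lemma 2, outside a negligible event every accepted estimate at level $\ell$ has error at most
$$6\sqrt\Lambda(\tau_\ell+\varepsilon)+2\sqrt\Lambda\,\varepsilon+\varepsilon\le\alpha_\ell,\qquad \varepsilon=2^{-\ell}.$$
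Likewise, every measurement has error at most $\sqrt{2\Lambda}\,\varepsilon+\varepsilon\le\alpha_\ell$.

**Parts (b) and (c).** Condition on the history before a sweep for level $\ell$. The events $\{i\in F\}$ are independent, because each depends only on fresh data of action $i$. Let $q_i$ be their probabilities, so that $\Phi_\ell=\sum_iq_i$. For a storable filter $\varphi$, let $f_\varphi(i)$ be the probability that a fresh rounded test rejects $i$. Appending $\varphi$ replaces $q_i$ by $q_if_\varphi(i)$.

A sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Hence each of the inequalities $Z\le2\mathbb EZ+U$ and $\mathbb EZ\le2Z+2U$ fails with probability at most $e^{-U}$.

Take $U=25d\Lambda^2=m/512$. There are at most $e^{24d\Lambda^2}$ storable filters. So, outside a negligible event, simultaneously for all $\varphi$,
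$$|F|\le2\Phi_\ell+U,\qquad \Phi_\ell\le2|F|+2U,\qquad \sum_iq_if_\varphi(i)\le2\sum_{i\in F}f_\varphi(i)+2U. \tag{8}$$
If $|F|\le m$, the second inequality gives (c).

Suppose $|F|>m$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). For each $\varphi$, it shows that
$$\frac1{|F|}\sum_{i\in F}f_\varphi(i)\le\frac1m\sum_{i\in\mathcal C}f_\varphi(i)+\frac1{32} \tag{9}$$
fails with probability at most $e^{-m/512}=e^{-U}$. So (9) also holds for all $\varphi$ outside a negligible event.

Now let $\varphi$ be the filter fitted on $\mathcal C$. Outside the event of Lemma 2, a rejection implies $\max_a|\bar x_i^\top v_a|\ge\tau_\ell/2$ in exact arithmetic. Proposition 2 and Markov's inequality give, conditionally on everything before the fit,
$$\mathbb E\,\frac1m\sum_{i\in\mathcal C}f_\varphi(i)\le\frac{4JC_14^{-\ell}}{\tau_\ell^2}+\frac1{128}=\frac1{64}.$$
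Call the fit *successful* if this average is at most $1/32$. This has conditional probability at least $1/2$.

By (8), $\Phi_\ell\ge|F|/3>1$ before the fit. By (8) and (9), its value after a successful fit is at most $|F|/8+2U\le|F|/6$. So a successful fit at least halves $\Phi_\ell$, and no fit increases it.

By the Azuma–Hoeffding inequality, the probability of performing $8\Lambda$ fits with fewer than $\Lambda$ successes is at most $e^{-\Lambda}$. After $\Lambda$ successes, $\Phi_\ell\le K2^{-\Lambda}<1$, which rules out $|F|>m$. This proves (b). A union bound over all the negligible events completes the proof. ∎

### A.4. Proof of Proposition 4

Let $\mathcal G$ be the event of Proposition 3. Its complement contributes at most $2$ to the expected regret over $T$ steps.

**Gaps.** On $\mathcal G$, every benchmark satisfies $z_l\le\nu^\star+\alpha_l$. An optimal action has estimates at least $\nu^\star-\alpha_l\ge z_l-2\alpha_l$, so it never leaves a sweep. It therefore receives an estimate when level $l$ is completed, and $z_l\ge\nu^\star-\alpha_l$. It follows that the leader chosen at level $l$ has gap at most $2\alpha_l$, and that any action passing level $l$ has gap at most $4\alpha_l$.

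Charge each step to the level of the test, measurement or fit that it serves. A step charged to level $l\ge2$ plays either the leader or an action that passed level $l-1$. Its gap is thus at most $4\alpha_{l-1}$. This also holds for $l=1$, since $4\alpha_0\ge2$.

**Number of steps.** Suppose at most $K$ actions each deliver with probability at least $p$. The time until all have delivered once is a maximum of geometric variables, with expectation $O(\Lambda/p)$. Obtaining $n$ samples of each thus takes $O(\Lambda n/p)$ steps in expectation.

Fix $l$ and let $n=4^l$. There are $O(\Lambda^2)$ sweeps in total, and level $l$ has $O(\Lambda)$ filters. Each of the following bounds is conditional on the history before the sweep or fit concerned.

- *Tests.* Number the blocks from $j=0$. The actions of block $j$ have index above $jB$. By (3), the expected waiting time for one filter in one sweep is at most
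$$O(\Lambda n)\sum_{j=0}^{K}\frac{h}{1+jB/b}\le O(\Lambda nh)\Big(1+\frac bB(1+\log K)\Big)=\tilde O(hn).$$
Under self-delivery, testing the quiet actions adds at most $hn$ steps.
- *Measurements.* In one sweep, unobservable actions take at most $(h/R^2)\cdot2R^2n=2hn$ steps. At most $m$ observable actions are measured when level $l$ is completed. In a later sweep, their expected number is $\Phi_l$, which is already determined and is at most $3m$ on $\mathcal G$. These take $\tilde O(R^2dn)$ steps.
- *Fits.* Reading one sample of each action of $\mathcal C$ takes $O(\Lambda h+m)$ steps in expectation, by (3). A fit therefore takes at most
$$2mR^2n+(n+N)\,O(\Lambda h+m)=\tilde O(\kappa n+d\kappa).$$

So the number of steps charged to level $l$, multiplied by $\mathbf 1_{\mathcal G}$, has expectation $\tilde O(\kappa4^l+d\kappa)$. The expected regret is at most
$$2+\sum_{l=1}^{\ell^\star}4\alpha_{l-1}\,\tilde O(\kappa4^l+d\kappa)+2\alpha_{\ell^\star}T=\tilde O\big(\kappa2^{\ell^\star}+d\kappa+T2^{-\ell^\star}\big).$$
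The result follows from (7). ∎

### A.5. Proof of Proposition 5

It suffices to prove lower bounds of order $R\sqrt{dT}$ and $\sqrt{hT}$. All rewards below are Gaussian with variance $R^2$. Let $T_i$ be the number of plays of action $i$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

#### A.5.1. The dimension term

This is the classical argument of Auer et al. (2002). Let the samples of action $i$ always equal $\mathbf e_i$ for $i\le d$, and $0$ otherwise. Put $\Delta=\frac R2\sqrt{d/T}$. Instance $i\le d$ has $\beta=\Delta\mathbf e_i$, and instance $0$ has $\beta=0$.

The divergence from instance $0$ to instance $i$ is $\Delta^2\,\mathbb E_0T_i/(2R^2)$. By Pinsker's and Jensen's inequalities,
$$\frac1d\sum_{i\le d}\mathbb E_iT_i\le\frac Td+T\sqrt{\frac{T\Delta^2}{4R^2d}}\le\frac{3T}4 .$$
Some instance therefore has regret at least $\Delta T/4=R\sqrt{dT}/8$.

#### A.5.2. The memory term

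Let $k$ attain the maximum in (1). If $k<600$, then $h\le600R^2$ and the previous bound suffices. Assume $k\ge600$, and set
$$b'=\min\{b,k\},\qquad p=\min\Big\{1,\frac{1+k/b}{h}\Big\},\qquad \Delta=c\sqrt{h/T},$$
where $c>0$ is a small absolute constant. Then
$$p_i\le p\ \ (i\le k),\qquad phb'\le2k,\qquad h\le\gamma k,\qquad \Delta\le c/\log(2K).$$

Take $\beta=\mathbf e_1$ and samples in $\{\pm\mathbf e_1\}$, identified with signs. The *feedback* of a play is its reward, together with its sample under self-delivery. For $i\le k$, we compare three laws.

- Under $P_0$, all samples are uniform and all rewards have mean $0$.
- Under $P_i$, the samples and rewards of action $i$ have mean $\Delta$, and the other actions are unchanged.
- Under $Q_i$, external samples follow $P_i$ and feedback follows $P_0$.

Each $P_i$ is a valid instance. The laws $Q_i$ serve only for the comparison.

**Step 1: periods.** Cut time into $Z$ periods of length $\lfloor1/(6p\Delta)\rfloor$, the last possibly shorter. Then $Z\le12p\Delta T+1$, so for small $c$,
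$$\Delta Zb'\le12c^2phb'+\Delta b'\le2ck. \tag{10}$$
In particular $Z\le K/\Delta$.

Call $i\le k$ *regular* if it delivers at most $1/\Delta$ external samples in every period. The expected number in a period is at most $1/(6\Delta)$. By Chernoff's bound, $i$ is irregular with probability at most $(K/\Delta)2^{-1/\Delta}$. As $1/\Delta\ge\log(2K)/c$, this is at most $1/100$ for small $c$.

Under $P_0$ and $Q_i$, the law of the feedback does not depend on the action played, so the feedback sequence can be drawn in advance. In Steps 2 and 3 we condition on this sequence, on the delivery times and on the policy's coins. These have the same joint law under $P_0$ and all $Q_i$. The policy is now a deterministic function of the external signs.

**Step 2: the states carry little information.** Let $S_j$ be the state after period $j$, and let $Y_{ij}$ be the external signs of action $i$ in that period. The likelihood ratio of these signs between $Q_i$ and $P_0$ is
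$$L_{ij}=\prod_{x\in Y_{ij}}(1+\Delta x).$$
For regular $i$, it lies in $[1/4,3]$, and changing one sign changes it by at most $6\Delta$. The bounded differences inequality gives
$$\mathbb E_0e^{\lambda(L_{ij}-1)}\le e^{9\Delta\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
Hence $\operatorname{Var}_0L_{ij}\le9\Delta$. Moreover, by the Donsker–Varadhan inequality, every law $\pi$ for $Y_{ij}$ satisfies
$$(\mathbb E_\pi L_{ij}-1)^2\le18\Delta\,\mathrm{KL}(\pi\,\|\,\text{uniform}).$$

The likelihood ratio of the transition from $S_{j-1}$ to $S_j$ is
$$a_{ij}=\mathbb E_0[L_{ij}\mid S_{j-1},S_j].$$
Take for $\pi$ the conditional law of $Y_{ij}$ given these two states. With $I_0$ denoting mutual information under $P_0$, we get
$$\mathbb E_0(a_{ij}-1)^2\le18\Delta\,\min\{1,\ I_0(Y_{ij};S_j\mid S_{j-1})\}.$$
The variables $Y_{1j},\dots,Y_{kj}$ are independent given $S_{j-1}$. Their informations therefore sum to at most the entropy of $S_j$, which is at most $b$. Thus
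$$\sum_{i\text{ regular}}\mathbb E_0(a_{ij}-1)^2\le18\Delta b'.$$

For $a\ge1/4$ we have $-\log a\le1/a-1\le1-a+4(a-1)^2$. Also $\mathbb E_0a_{ij}=1$. Let $P_0^S$ and $Q_i^S$ be the laws of the Markov chain $(S_j)_j$. The chain rule and (10) give
$$\sum_{i\text{ regular}}\mathrm{KL}(P_0^S\|Q_i^S)\le72\Delta b'Z\le144ck .$$
By Pinsker's and Jensen's inequalities,
$$\frac1k\sum_{i\text{ regular}}\mathrm{TV}(P_0^S,Q_i^S)\le\sqrt{72c}. \tag{11}$$

**Step 3: from states to plays.** The count $T_i$ is not a function of the states $S_j$, so we compare it with a quantity that is. Let $T_{ij}$ be the number of plays of $i$ in period $j$, and put
$$\Gamma_{ij}=\mathbb E_0[T_{ij}\mid S_{j-1}],\qquad \Gamma_i=\sum_j\Gamma_{ij},\qquad t_0=10T/k .$$
For every sequence of states, $\sum_i\Gamma_i\le T$. So at most $k/10$ indices have $\Gamma_i>t_0$. By (11),
$$\frac1k\sum_{i\text{ regular}}Q_i(\Gamma_i>t_0)\le\frac1{10}+\sqrt{72c}.$$

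For regular $i$, the bound $L_{ij}\le3$ shows that the expectation of $T_{ij}$ under $Q_i$, given the earlier periods, is at most $3\Gamma_{ij}$. Those periods determine $\Gamma_{i1},\dots,\Gamma_{ij}$. Therefore
$$\mathbb E_{Q_i}\big[T_i\mathbf 1\{\Gamma_i\le t_0\}\big]\le\mathbb E_{Q_i}\sum_jT_{ij}\mathbf 1\{\Gamma_{i1}+\dots+\Gamma_{ij}\le t_0\}\le3t_0 .$$
Markov's inequality gives $Q_i(T_i>30t_0,\ \Gamma_i\le t_0)\le1/10$. We now remove the conditioning and add the probability of being irregular. For small $c$,
$$\frac1k\sum_{i\le k}Q_i(T_i>30t_0)\le\frac1{100}+\frac1{10}+\sqrt{72c}+\frac1{10}\le\frac14. \tag{12}$$

**Step 4: restoring the feedback.** We use a change of measure restricted to the first plays of an action, a standard device also used by Huang et al. (2026). Draw the successive feedbacks of each action in advance. The event $\{T_i>30t_0\}$ depends on the feedbacks of action $i$ only through the first $\lfloor30t_0\rfloor$. Everything else it depends on has the same law under $P_i$ and $Q_i$.

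The divergence for one feedback is $\Delta^2/(2R^2)$, plus at most $\Delta^2$ under self-delivery. In both cases it is at most $2\Delta^2/\gamma$. By Pinsker's inequality,
$$|P_i(T_i>30t_0)-Q_i(T_i>30t_0)|\le\sqrt{\frac{30t_0\Delta^2}{\gamma}}=c\sqrt{\frac{300h}{\gamma k}}\le\frac14 .$$
With (12), some $i$ satisfies $P_i(T_i\le30t_0)\ge1/2$. Since $k\ge600$, we have $30t_0\le T/2$. The regret on instance $P_i$ is thus at least $\Delta T/4=c\sqrt{hT}/4$. ∎
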